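# Q-Learning and Price Matching: A Short Proof of the Two-Price Profit Comparison

Claude

*Autonomous unpublished manuscript*

Sellers who automate their prices can choose between a fixed rule, such as matching a rival, and a learning algorithm, such as Q-learning. Wang, Huang, Singh and Srinivasan (2023) study this choice in a symmetric duopoly with linear demand and two prices. They prove that replacing one of two Q-learners by a price-matching rule weakly raises both sellers' equilibrium profits whenever the discount factor is at least 1/2. Their proof solves the learning dynamics stage by stage and then classifies the solutions of a Bellman system.

We give a short proof of this theorem on its whole parameter range and under the original conventions. The two learners evolve symmetrically, the learner facing the rule has reached its limiting Q-values, and ties and multiple steady states are resolved in favor of the high price. The proof rests on one linear bound on stage profit. It solves no differential equation and distinguishes no cases in the parameters.

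**Keywords:** Algorithmic pricing, price matching, Q-learning, tit-for-tat.

## 1 Introduction

A pricing algorithm may follow instructions fixed in advance, or it may learn from the profits it earns. Wang, Huang, Singh and Srinivasan (2023), hereafter WHSS, ask which kind a seller should use against a rival that learns. They compare a market with two Q-learners (the Q-Q scenario) with a market in which one seller follows a simple rule (the Q-R scenario). Their main theorem concerns two prices, linear demand and a rule that copies the rival's last price. It says that both sellers weakly prefer the Q-R outcome when the discount factor satisfies $\delta\ge 1/2$.

WHSS prove this by computing the outcome of each scenario. For Q-Q they integrate the learning equations through three successive stages, one of them a coupled system, and obtain three parameter regimes. For Q-R they solve four Bellman equations and obtain three more. The theorem follows by comparing the two lists.

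The question of this paper is how much of that computation the theorem needs. Our approach is to compare each scenario with a single benchmark, the profit $r_{hh}$ that a seller earns when both charge the monopoly price. Let $x,y\in\{0,1\}$ indicate a price cut by a seller and by its rival. For a constant $\kappa>0$, the seller's profit is at most

$$r_{hh}+\kappa(x-2y).$$

Two symmetric learners cut in the same periods, so neither earns more than $r_{hh}$. A matching rule cuts one period after the learner, so each cut contributes at most $\kappa(1-2\delta)$ to the learner's discounted profit. For $\delta\ge1/2$ the learner therefore keeps the monopoly price, and both sellers earn $r_{hh}$.

Section 2 reviews related work, and Section 3 sets out the model and its conventions. Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs. Appendix B, which the proofs do not use, examines the conventions.

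## 2 Relevant Literature

This paper belongs to the literature on collusion by Q-learning algorithms (Watkins and Dayan, 1992; Calvano et al., 2020). The theorem and the model are due to WHSS, and we know of no proof other than theirs. The closest analysis of two learners is by Bertrand et al. (2025), who follow self-play Q-learning in the prisoner's dilemma through three phases. In their greedy trajectories, as in those of WHSS, the two players act alike. We establish this property directly as an invariant, so the trajectory need not be computed.

A second literature studies play against tit-for-tat. Axelrod and Hamilton (1981) and Axelrod (1984) give the condition under which permanent cooperation is a best reply to it. Their argument compares cooperation with permanent defection and with alternation, and Shimizu and Takahashi (2003) complete it. The best-reply statement in our Lemma 2 is a special case of that condition and is not new. We prove it from scratch, treating all deviations in one sum. The device of summing a separable payoff along a tit-for-tat path appears in Duersch et al. (2014), for undiscounted relative payoffs. Its discounted form is familiar from reward shaping (Ng et al., 1999). Lamba and Zhuk (2022) also treat two-price algorithmic competition as a prisoner's dilemma with tit-for-tat among the available rules.

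Our contribution is the route to the theorem: one payoff bound handles both scenarios and replaces both classifications.

## 3 Competition With Pricing Algorithms

### 3.1 The Market

Two sellers with zero costs face demand $1-p_i+bp_{-i}$, where $0<b<1$, and discount profits by $\delta\in(0,1)$. In each period a seller charges either the Bertrand-Nash price or the monopoly price,

$$p_l=\frac1{2-b},\qquad p_h=\frac1{2(1-b)}.$$

Put $\Delta=p_h-p_l>0$ and $\kappa=(1-b)\Delta^2$. We write a price as $p_h-\Delta x$ with $x\in\{0,1\}$ and call $x=1$ a *cut*. Let $r(x,y)$ be the profit of a seller who plays $x$ against $y$. As in WHSS, $r_{hh}=r(0,0)$, $r_{ll}=r(1,1)$ and $r_{hl}=r(0,1)$.

The definitions give $p_h-\frac12=bp_h=(2-b)\Delta$. Since $x^2=x$,

$$
\begin{aligned}
r(x,y)&=(p_h-\Delta x)\left(\tfrac12+\Delta x-b\Delta y\right)\\
&=r_{hh}+(2-b)\Delta^2(x-y)-\Delta^2x+b\Delta^2xy\\
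&=r_{hh}+\kappa(x-2y)-b\Delta^2(1-x)y.
\end{aligned}\tag{1}
$$

This is Table 10 of WHSS written as one formula. It shows that $r_{ll}=r_{hh}-\kappa$, and that a cut is strictly dominant in the stage game.

### 3.2 The Algorithms

The *rule-based* seller repeats its rival's previous price, as in Section 6 and Equation E.24 of WHSS.

A *Q-learning* seller observes the state $s$, which consists of its own previous action followed by its rival's. It keeps a table $Q(s,x)$ with row maxima $V(s)=\max_xQ(s,x)$. An action attaining the maximum is *greedy*. Ties go to $p_h$, in line with the weak inequalities in the lemmas of WHSS. After playing $x$ against $y$ in state $s$, the seller updates one entry at a rate $\alpha\in(0,1]$:

$$Q(s,x)\leftarrow(1-\alpha)Q(s,x)+\alpha\,[\,r(x,y)+\delta V(x,y)\,].\tag{2}$$

WHSS analyze the continuous-time average of this update,

$$\dot Q(s,x)=\alpha P(s)\,\pi_1(x\mid s)\Big[\sum_y\pi_2(y\mid s)\big(r(x,y)+\delta V(x,y)\big)-Q(s,x)\Big].\tag{3}$$

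Here $\pi_1$ and $\pi_2$ are the current action probabilities of the seller and its rival, and $P$ is a stationary distribution of the state under them. A learner randomizes uniformly until time $t_0$ and is greedy afterwards. Its initial table is

$$Q^0(s,x)=\bar r(x)+\frac{\delta\,\bar r(1)}{1-\delta},\qquad \bar r(x)=\frac{r(x,0)+r(x,1)}2 .$$

Because $\bar r(1)>\bar r(0)$, the cut is strictly greedy in every row of $Q^0$.

### 3.3 Competition

Equilibrium profit is the per-period profit at the steady state, or on the cycle, of the sellers' eventual strategies. We specify the two scenarios as in Appendix E of WHSS.

**Q-Q scenario.** The sellers evolve symmetrically. They hold the same table, and each reads the state from its own side. The bracket in (3) vanishes at $Q^0$ when the rival randomizes uniformly, so $Q(t_0)=Q^0$.

**Q-R scenario.** Seller 1 learns and seller 2 follows the rule. In state $(u,v)$ seller 2 plays $u$, so seller 1's Bellman operator is

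$$(TQ)\big((u,v),x\big)=r(x,u)+\delta V(x,u).$$

This is a $\delta$-contraction in the maximum norm. Seller 1's eventual table is its unique fixed point $Q^*$. (WHSS take this convergence as known, and Appendix B.1 verifies it.) The fixed point does not depend on $v$, so we write it as

$$Q^*_u(x)=r(x,u)+\delta V^*_x,\qquad V^*_u=\max_xQ^*_u(x).\tag{4}$$

If the resulting strategies have several absorbing states, the Pareto-dominant one is selected.

## 4 Theoretical Analysis

Dropping the last term of (1) gives the bound on which both lemmas rest:

$$r(x,y)\le r_{hh}+\kappa(x-2y).\tag{5}$$

We begin with the Q-Q scenario.

**Lemma 1.** *In the Q-Q scenario, once exploration has ended, the two sellers charge the same price in every state and at every time. Hence neither earns more than $r_{hh}$ per period.*

The proof is in Appendix A.1. Identical learners with identical histories choose alike, and their initial preference for cutting sends any unequal pair of prices to an equal one. The bound holds at each time, so we do not need to know whether play settles at the low price, settles at the high price or cycles.

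We turn next to the Q-R scenario.

**Lemma 2.** *In the Q-R scenario with $\delta\ge\frac12$, the high price is greedy for $Q^*$ whenever seller 1's previous price was high. The selected outcome is $(p_h,p_h)$, and each seller earns $r_{hh}$ per period.*

The proof is in Appendix A.2. In the bound (5), a cut is credited $\kappa$ when it is made and charged $2\kappa$ one period later, when the rule copies it. The ratio of these two amounts is the threshold $\frac12$, which explains why the threshold does not involve $b$.

Together the lemmas give the theorem.

**Theorem 1 (WHSS).** *In the model of Section 3, for every $b\in(0,1)$ and every $\delta\in[\frac12,1)$, each seller's equilibrium profit in the Q-R scenario is at least its equilibrium profit in the Q-Q scenario.*

The proof is in Appendix A.3.

## 5 Discussion and Conclusion

The profit comparison of WHSS follows from the timing of price cuts. Symmetric learners cut simultaneously, while a matching rule cuts one period late, and the bound (5) evaluates both patterns. The three-stage solution of the learning equations and the thresholds $b/(2-b)$ and $\sqrt{b/(2-b)}$ are not needed. That computation remains informative about which outcome two learners reach, a question that Theorem 1 does not address.

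Like the original, the theorem concerns the two-price model and not the larger markets that WHSS simulate. Appendix B shows what its conventions contribute. For $\delta>\frac12$, a sufficiently long finite exploration phase can replace the limiting Q-values. Pareto selection cannot be removed in general. The Q-Q profit bound survives without symmetry on every run of the discrete algorithm that settles on fixed greedy strategies.

## A Theoretical Framework Details

### A.1 The Q-Q Scenario (Proof of Lemma 1)

Call the states $(0,0)$ and $(1,1)$ *diagonal*. At a diagonal state the sellers consult the same row of the same table, so they choose the same price. At an off-diagonal state both sellers cut, provided that the cut is strictly greedy in the two off-diagonal rows.

This proviso holds at $t_0$. Suppose that it first fails at a time $\tau>t_0$. On $(t_0,\tau)$ every transition ends on the diagonal, so $P$ vanishes off the diagonal. By (3), the off-diagonal rows are constant on this interval. By continuity they still have their initial values at $\tau$, a contradiction.

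These rows therefore never change. The sellers' prices agree in every state, both under $Q(t)$ for $t>t_0$ and under any limit of these tables. Setting $y=x$ in (5) gives $r(x,x)\le r_{hh}-\kappa x\le r_{hh}$. ∎

### A.2 The Q-R Scenario (Proof of Lemma 2)

Start from $x_{-1}=0$, and let $x_0,x_1,\dots$ be successive greedy actions for $Q^*$. Seller 2 plays $x_{n-1}$ in period $n$. Iterating (4) and applying (5),

$$
\begin{aligned}
V^*_0=\sum_{n\ge0}\delta^n r(x_n,x_{n-1})
&\le\frac{r_{hh}}{1-\delta}+\kappa\sum_{n\ge0}\delta^n(x_n-2x_{n-1})\\
&=\frac{r_{hh}}{1-\delta}+\kappa(1-2\delta)\sum_{n\ge0}\delta^nx_n\;\le\;\frac{r_{hh}}{1-\delta}.
\end{aligned}\tag{6}
$$

Hence $Q^*_0(0)=r_{hh}+\delta V^*_0\ge V^*_0$. The high price is thus greedy after a high price, and $(p_h,p_h)$ is absorbing.

Play reaches this state as soon as seller 1 has charged $p_h$ and the rule has copied it. The only other possible long-run outcome is therefore $(p_l,p_l)$. It is Pareto dominated because $r_{ll}<r_{hh}$, so $(p_h,p_h)$ is selected. ∎

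### A.3 Proof of Theorem 1

Each seller earns at most $r_{hh}$ in the Q-Q scenario by Lemma 1, and exactly $r_{hh}$ in the Q-R scenario by Lemma 2. ∎

## B The Role of the Conventions

### B.1 Limiting Q-Values and Finite Exploration

While seller 1 explores in the Q-R scenario, each state-action pair has frequency $\frac18$. Equation (3) then reads $\dot Q=\lambda(TQ-Q)$ with $\lambda=\alpha/8$. Let $f(t)=e^{\lambda t}\|Q(t)-Q^*\|_\infty$. Variation of constants and the contraction property give $f(t)\le f(0)+\lambda\delta\int_0^tf$. By Grönwall's inequality,

$$\|Q(t)-Q^*\|_\infty\le e^{-\lambda(1-\delta)t}\,\|Q^0-Q^*\|_\infty\qquad(t\le t_0).$$

So the learned table tends to $Q^*$ as the exploration phase lengthens.

Now let $\delta>\frac12$. Lemma 2 and (4) give $V^*_0=Q^*_0(0)=r_{hh}/(1-\delta)$. A greedy path beginning with a cut would make the last inequality in (6) strict, so the gap $\gamma=Q^*_0(0)-Q^*_0(1)$ is positive.

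Take $t_0$ large enough that $\|Q(t_0)-Q^*\|_\infty<\gamma/2$. After $t_0$, as long as $p_h$ is greedy in state $(0,0)$, the entry for a cut in that row is frozen. The entry $q$ for $p_h$ satisfies $\dot q=\alpha P(0,0)[r_{hh}-(1-\delta)q]$, so it never moves away from $Q^*_0(0)$. Both entries stay within $\gamma/2$ of their values in $Q^*$, and $(p_h,p_h)$ remains absorbing forever.

At $\delta=\frac12$ a permanent cut attains equality in (6), and the gap is zero. This endpoint relies on the limiting table and the tie rule, as it does in WHSS.

### B.2 Equilibrium Selection

For $\delta\ge\frac12$, Equation (4) gives

$$V^*_1=\max\Big\{\frac{r_{ll}}{1-\delta},\;r_{hl}+\frac{\delta r_{hh}}{1-\delta}\Big\}.$$

By (1), $r_{ll}-r_{hl}=\Delta^2$ and $r_{hh}-r_{ll}=(1-b)\Delta^2$. The first term is therefore strictly larger exactly when $\delta<1/(2-b)$. On the range $\frac12\le\delta<1/(2-b)$, the state $(p_l,p_l)$ is also absorbing. WHSS give the upper end of this range as $1/(2(1-b))$, a slip that does not affect their theorem.

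Selection matters on this range. For $b=\frac12$ and $\delta=0.6$, Lemma 1 of WHSS puts the Q-Q outcome at $(p_h,p_h)$. The comparison would fail there if $(p_l,p_l)$ were selected in the Q-R scenario.

### B.3 Learners Without Symmetry

**Proposition 1.** *Let two sellers apply the discrete update (2) from the table $Q^0$, with arbitrary exploration and tie-breaking. Consider any run in which, from some period on, each seller plays greedily and follows a fixed map from states to prices. Then each seller's long-run average profit is at most $r_{hh}$.*

*Proof.* It suffices to consider seller 1. Play ends in a cycle of distinct states, so seller 1 cuts at most twice per cycle. If seller 2 cuts at least once per cycle, summing (5) over the cycle gives the bound. If neither seller cuts, the average is $r_{hh}$.

It remains to exclude cycles in which only seller 1 cuts. In such a cycle, seller 2 either earns $r_{hl}$ in every period or alternates between $r_{hl}$ and $r_{hh}$. Compare the entries that seller 2 plays on the cycle with the discounted values of the corresponding profit streams. By (2), each traversal multiplies the largest error by at most $1-\alpha(1-\delta)$. The entry played when seller 2 earns $r_{hl}$ thus converges to a limit no greater than

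$$\frac{r_{hl}+\delta r_{hh}}{1-\delta^2}<\frac{r_{ll}}{1-\delta}=:m,$$

where the inequality follows from $\delta\kappa<\Delta^2$.

However, no entry for a cut ever falls below $m$. These entries start above $m$, and by induction each update averages such an entry with $r(1,y)+\delta V(1,y)\ge r_{ll}+\delta m=m$. So $p_h$ would eventually cease to be greedy for seller 2, a contradiction. ∎
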